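# Debiasing with a Small Model from Fewer Users than Items: Sharp Thresholds for Groupwise Item Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based debiaser is trained so that the exposure of each item $j$ differs across user groups by at most a tolerance $C_j$. With $m$ items, controlling the total violation through empirical constraints takes a sample linear in $m$. We show that small model classes need polynomially fewer users, and we determine how many. Consider a finite class that contains a feasible model, and let $d\le m$ bound the logarithm of the number of models times the number of groups. Let the tolerances sum to at most $C$, and allow total violation and excess loss $\varepsilon=\gamma C$ for a fixed $\gamma>0$. With $m$ additional users of unknown group, the minimax number of users per group is
$$\Theta\big(d^{1/(2k)}m^{1-1/(2k)}/\varepsilon^2\big)\qquad\text{when }\kappa_k<\gamma<\kappa_{k-1}.$$
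Here $\kappa_0=\infty$ and $\kappa_k=\max_{z\ge1}(z-1)/T_k(z)^2$, where $T_k$ is the Chebyshev polynomial. Without the additional users, the exponents of $m$ change from $1/2,3/4,5/6,\dots$ to $2/3,6/7,10/11,\dots$. The matching lower bounds hold for small $C$, for $d$ above a constant, and for learners that output a member of the class. For learners with arbitrary outputs we prove the same bounds with the thresholds divided by four, and the same exponents of $m$ at the exact thresholds. Our algorithm searches the class exhaustively.

## Introduction

Recommendation systems often choose among millions of items, while sensitive attributes can be collected from comparatively few users. A fairness guarantee is therefore most useful if it survives when most items never appear in the data. Two scenarios, each with a million items, show the difficulty.

In the first, one group is served uniformly from one half of the catalog and a second group from the other half. The groups are completely segregated, yet no item's exposure differs by more than $2\cdot10^{-6}$. A guarantee that allows each item a small additive error misses this, so the violations must be summed over items. In the second scenario, both groups are served uniformly from the whole catalog. This system is perfectly fair. Yet among ten thousand sampled users per group, almost no item reaches both groups, and the empirical total disparity is nearly as large as in the first scenario.

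Zhang et al., in *Model-Based Debiasing for Groupwise Item Fairness*, proposed to replace global re-ranking by a model trained under per-item constraints. Their theorem bounds the error of each constraint separately, while their experiments report the disparity summed over items. They name the need for large sensitive datasets as a main drawback of post-processing. This raises the question of whether a model reduces that need. Standard analysis does not show that it does: for a class of $e^d$ models, uniform convergence controls the summed violation with $O((d+m)/\varepsilon^2)$ users, however small the class is.

We show that it does. For every fixed $\varepsilon$, a class with $d\ll m$ can be debiased from $o(m)$ users per group. An example of such a class is a small network shared across items. Our method replaces the empirical constraints with one statistic, which certifies that the total violation is small without estimating any single exposure accurately. We also prove matching lower bounds in the regime described in the abstract.

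The optimal rate depends discontinuously on the allowed violation. With enough users of unknown group, order $\sqrt{dm}/\varepsilon^2$ users per group suffice if the total violation may be any fixed fraction above $25\%$ of the total tolerance. Just below $25\%$, order $d^{1/4}m^{3/4}/\varepsilon^2$ are needed to select a model from the class. The next jumps are near $5.66\%$ and $2.47\%$, and there are infinitely many.

## Fairness Methods and Related Works

Post-processing goes back to Hardt, Price, and Srebro (2016), and global re-ranking for user groups was studied by Li et al. (2021). Multi-class methods include those of Alghamdi et al. (2022), Xian, Yin, and Zhao (2023), and Xian and Zhao (2024). Agarwal et al. (2018) optimize over a given class. Like the method of Zhang et al., these methods impose empirical versions of the constraints. For the summed violation, we know of no earlier general learning bound better than $O((d+m)/\varepsilon^2)$.

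The closest technical work is in distribution testing. Equality of two distributions on $m$ points can be tested with sublinear samples (Batu et al. 2013; Chan et al. 2014). Diakonikolas et al. (2021) found the optimal dependence on the confidence, including for unequal sample sizes. When every $C_j$ is zero, their tester and a union bound give the $k=1$ rate of our upper bound, and we claim no novelty for that case. Tolerating a constant amount of total variation raises the cost of testing to order $m/\log m$ (Valiant and Valiant 2011; Canonne et al. 2022). Daskalakis, Kamath, and Wright (2018) study other forms of tolerance. Per-item tolerances turn out to give infinitely many rates between these extremes. In fairness, Monteiro Paes et al. (2023) use testing ideas to audit one fixed model across many groups.

Several of our tools are borrowed. Splitting heavy items is the flattening method of Diakonikolas and Kane (2016). Hiding light items among heavy ones is standard in lower bounds for closeness testing. Chebyshev estimators and moment matching are used, for example, by Wu and Yang (2019). Our quadratic penalty is in the spirit of Catoni (2012). What is new is the certificate for positive tolerances, the exact thresholds, and the matching lower bounds for learning.

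## Method

### Preliminaries

Let $\mathcal X$ be the space of user contexts, $[m]$ the catalog, and $\Delta^m$ the probability simplex. Each group $s$ in a finite set $S$ has an unknown context distribution $\mathcal D_s$ and a known weight $\pi_s$. Write $\mathcal D=\sum_s\pi_s\mathcal D_s$.

The learner receives $n\ge1$ independent users from each $\mathcal D_s$. It also receives $N\ge0$ independent *unlabeled* users from $\mathcal D$, whose groups are not disclosed. If the context contains the sensitive attribute, as in Zhang et al., take $N=0$.

A model is a map $\eta:\mathcal X\to\Delta^m$. Given a recommender $\eta^U$ and a risk function $\Phi$ with values in $[0,1]$, its loss is $\mathcal L(\eta)=\mathbb E_{\mathcal D}\,\Phi(\eta^U(\boldsymbol x),\eta(\boldsymbol x))$. We write $y_+=\max\{y,0\}$.

### Total Groupwise Item Violation

The exposure of item $j$ in group $s$ is $q_s^j(\eta)=\mathbb E_{\mathcal D_s}\eta(\boldsymbol x)^j$. For a class $\mathcal F$ and tolerances $C_j\ge0$, the debiasing program of Zhang et al. is
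$$\mathrm{OPT}=\min_{\eta\in\mathcal F}\mathcal L(\eta)\quad\text{s.t.}\quad|q_s^j(\eta)-q_{s'}^j(\eta)|\le C_j\quad\forall s,s'\in S,\ j\in[m].\tag{1}$$
We always assume that (1) is feasible. The *total violation* of a model is
$$V(\eta)=\max_{s,s'}\sum_{j=1}^m\big(|q_s^j(\eta)-q_{s'}^j(\eta)|-C_j\big)_+ .$$
A learner *succeeds* if, with probability at least $0.9$, its output satisfies
$$V(\widehat\eta)\le\varepsilon\qquad\text{and}\qquad\mathcal L(\widehat\eta)\le\mathrm{OPT}+\varepsilon.$$
This is stronger than allowing error $\varepsilon$ in each constraint. A learner is *proper* if $\widehat\eta\in\mathcal F$, as Zhang et al. require.

Throughout, $\sum_jC_j\le C$ with $0<C\le1$, and $\varepsilon=\gamma C$.

### Sample complexity analysis

Let $T_k$ be the Chebyshev polynomial of the first kind. Define $\kappa_0=\infty$ and, for $k\ge1$,
$$\kappa_k=\max_{z\ge1}\frac{z-1}{T_k(z)^2},\qquad\Gamma_k(d)=\frac{d^{1/(2k)}}{\varepsilon^2}\left(\frac{m^2}{\min\{m,\,n+N\}}\right)^{1-1/(2k)}.$$
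The numbers $\kappa_k$ decrease strictly, and $1/(5k^2)\le\kappa_k\le1/(4k^2)$. The upper estimate follows from $T_k(z)\ge1+k^2(z-1)$, and the lower one from taking $z=\cosh(1.2/k)$.

**Theorem 1 (Upper bound).** *Fix $k\ge1$ and $\gamma>\kappa_k$. There is $K=K(k,\gamma)$ such that the following holds. If $\log(|\mathcal F||S|)\le d$, $1\le d\le m$, and $n\ge K\,\Gamma_k(d)$, then Algorithm 1, which is proper, succeeds.*

No assumption is made on the distributions or on the group weights. Exact parity is the case $C_j=0$, with $C=\varepsilon$ and $k=1$.

**Theorem 2 (Matching lower bound).** *Fix $k\ge1$ and $0<\gamma<\kappa_{k-1}$. There is $c=c(k,\gamma)>0$ such that the following holds whenever $C\le c$, $1/c\le d\le m$, and $n\le c\,\Gamma_k(d)$. There are tolerances summing to $C$ and a class with $\log(2|\mathcal F|)\le d$ such that every proper learner has $V(\widehat\eta)>\varepsilon$ with probability at least $1/2$ on some two-group population for which (1) is feasible.*

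Solving these conditions for $n$ gives the minimax sample size.

**Corollary.** *Fix $\kappa_k<\gamma<\kappa_{k-1}$, and let $C\le c$ and $1/c\le d\le m$. Let $n^*$ be the least $n$ for which proper learning succeeds on all instances with $\log(|\mathcal F||S|)\le d$. Up to factors depending only on $\gamma$,*
$$n^*\asymp\frac{d^{\frac1{2k}}m^{1-\frac1{2k}}}{\varepsilon^2}\quad\text{if }N\ge m,\qquad\quad n^*\asymp\frac{d^{\frac1{2k}}m^{1-\frac1{2k}}}{\varepsilon^2}+\frac{d^{\frac1{4k-1}}m^{1-\frac1{4k-1}}}{\varepsilon^{\frac{4k}{4k-1}}}\quad\text{if }N=0.$$

| Allowed ratio $\gamma=\varepsilon/C$ | $N\ge m$ | $N=0$ |
|---|---|---|
| above $0.25$ | $d^{1/2}m^{1/2}$ | $d^{1/3}m^{2/3}$ |
| between $0.0566\ldots$ and $0.25$ | $d^{1/4}m^{3/4}$ | $d^{1/7}m^{6/7}$ |
| between $0.0247\ldots$ and $0.0566\ldots$ | $d^{1/6}m^{5/6}$ | $d^{1/11}m^{10/11}$ |

Table 1: The order of $n^*$ for fixed small $\varepsilon$. As $\gamma\to0$, the exponent of $m$ is $1-\Theta(\sqrt\gamma)$.

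One might hope to do better by leaving the class, for instance by mixing models or re-ranking their outputs. The next result limits what this can achieve.

**Theorem 3 (Arbitrary outputs).** *Fix $k\ge1$ and $\gamma>0$. Allow the learner to output any model, even one that reads the user's group. There is $c=c(k,\gamma)>0$ such that, in each case below and for $C\le c$, there are tolerances summing to $C$, a recommender, a convex Lipschitz risk, and a class $\mathcal F$ for which no learner succeeds on all feasible two-group populations:*

*(i) $\gamma<\kappa_{k-1}/4$, $\ 1/c\le d\le m$, and $n\le c\,\Gamma_k(d)$, with $\log(2|\mathcal F|)\le d$;*

*(ii) $\gamma<\kappa_{k-1}$, $\ m\ge1/c$, and $n\le c\,\Gamma_k(1)$, with $|\mathcal F|=2$.*

Convexity here is in the second argument of $\Phi$. Since $\kappa_0=\infty$, part (i) shows that the first row of Table 1 is optimal among all learners. Part (ii) shows that, for fixed $d$, no learner improves the exponent of $m$ in any row. The proofs are in the Appendix.

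### Algorithm: Certified risk minimization

The definition of $\kappa_k$ gives
$$(|z|-1)_+\le\kappa_kT_k(z)^2\ \text{ for all }z\in\mathbb R,\qquad\kappa_kT_k(z)^2\le\kappa_k\ \text{ for }|z|\le1.\tag{2}$$
Think of $z$ as an item's disparity divided by its tolerance. The polynomial in (2) then dominates the violation of every model, and it is small for feasible models. It can be estimated by multiplying $2k$ independent estimates of $z$. We clip these estimates to control their tails and charge separately for the clipped amount.

Let $\zeta_1,\dots,\zeta_{2k}$ be the zeros of $T_k$, each listed twice, so that $T_k(z)^2=4^{k-1}\prod_t(z-\zeta_t)$. The catalog is first padded with unused items by a constant factor, chosen in the proof.

**Algorithm 1: Certified Risk Minimization**

*Parameters:*
$$\rho=\min\Big\{1,\frac{\gamma-\kappa_k}{10}\Big\},\quad\ell=\frac n{8k},\quad\lambda=\frac{\ell C^2}m,\quad h=\frac{3(1+\lambda)}{\rho C},\quad\tau=\frac{8d}{\rho C}.$$

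1. Take $R=\min\{m,\max(\lfloor n/2\rfloor,N)\}$ *reference* users from the unlabeled sample or from the first half of one group's sample, whichever is larger. From the second half of each group's sample, take $2k$ disjoint batches with independent $\mathrm{Poisson}(\ell)$ sizes.

2. For each $\eta\in\mathcal F$, draw one item from $\eta(\boldsymbol x)$ for each of these users. Let $R_j$ count the reference users who draw $j$. Split item $j$ into $r_j=1+R_j+\lfloor mC_j/C\rfloor$ *pieces*, and give each such piece $i$ the tolerance $c_i=C_j/r_j+\rho C/m$. Assign every batch draw of $j$ to a uniformly random piece of $j$.

3. For each pair $s,s'$, let $Y_{it}$ be the count of piece $i$ in batch $t$ of group $s$, minus the corresponding count for $s'$. Let $X_{it}$ be $Y_{it}$ clipped to $[-h,h]$ and divided by $\ell c_i$. Compute
$$W_i=\kappa_k4^{k-1}c_i\prod_{t=1}^{2k}(X_{it}-\zeta_t),\qquad O=\frac1\ell\sum_i(|Y_{i1}|-h)_+,$$
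$$Z_{ss'}(\eta)=\sum_i(W_i+\tau W_i^2)+O.$$

4. Among the models with $Z_{ss'}(\eta)\le(\kappa_k+5\rho)C$ for all pairs, output one with the smallest $\pi$-weighted empirical loss. If the batches cannot be filled or no model qualifies, output any model.

Only the selected model is deployed, so inference requires no optimization.

## A Toy Example

The first threshold can be seen by hand. Give all items the same tolerance, and measure disparities in units of that tolerance. In one population, the disparities are $-1$ and $1$ in equal proportions, so every constraint holds. In another, they are $-2,0,2$ in proportions $1/8,3/4,1/8$, so the total violation is $C/4$.

These two distributions of disparities have the same first three moments. Telling them apart requires fourth-order information, which is the source of the exponent $3/4$. On the other hand, $(|z|-1)_+\le z^2/4$. Any population with violation above $C/4$ therefore has second moment above one, and a second-order statistic can detect it.

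## Conclusion

For finite classes and small total tolerance, we have determined the sample complexity of proper model-based debiasing up to constant factors, at every fixed ratio $\gamma$ other than the thresholds. A small class reduces the dependence on the catalog polynomially, and the exponent is governed by an extremal property of Chebyshev polynomials. Several questions remain.

- **Computation.** Algorithm 1 examines every model. We do not know whether a few calls to an ordinary training routine can attain the same rates.
- **Critical ratios.** We do not determine the rate at $\gamma=\kappa_k$, or when $\gamma$ shrinks with $m$.
- **Arbitrary outputs.** For $\gamma<1/4$, the factor of four in Theorem 3(i) leaves open the exact dependence on $d$ for learners that are not proper.

## References

Agarwal, A.; Beygelzimer, A.; Dudík, M.; Langford, J.; and Wallach, H. 2018. A reductions approach to fair classification. In *ICML*.

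Alghamdi, W.; et al. 2022. Beyond Adult and COMPAS: Fair multi-class prediction via information projection. In *NeurIPS*.

Batu, T.; Fortnow, L.; Rubinfeld, R.; Smith, W. D.; and White, P. 2013. Testing closeness of discrete distributions. *Journal of the ACM*, 60(1).

Canonne, C. L.; Jain, A.; Kamath, G.; and Li, J. 2022. The price of tolerance in distribution testing. In *COLT*.

Catoni, O. 2012. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4).

Chan, S.-O.; Diakonikolas, I.; Valiant, G.; and Valiant, P. 2014. Optimal algorithms for testing closeness of discrete distributions. In *SODA*.

Daskalakis, C.; Kamath, G.; and Wright, J. 2018. Which distribution distances are sublinearly testable? In *SODA*.

Diakonikolas, I.; Gouleakis, T.; Kane, D. M.; Peebles, J.; and Price, E. 2021. Optimal testing of discrete distributions with high probability. In *STOC*.

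Diakonikolas, I.; and Kane, D. M. 2016. A new approach for testing properties of discrete distributions. In *FOCS*.

Hardt, M.; Price, E.; and Srebro, N. 2016. Equality of opportunity in supervised learning. In *NeurIPS*.

Li, Y.; Chen, H.; Fu, Z.; Ge, Y.; and Zhang, Y. 2021. User-oriented fairness in recommendation. In *The Web Conference*.

Monteiro Paes, L.; Suresh, A. T.; Beutel, A.; Calmon, F. P.; and Beirami, A. 2023. Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867.

Valiant, G.; and Valiant, P. 2011. The power of linear estimators. In *FOCS*.

Wu, Y.; and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2).

Xian, R.; Yin, L.; and Zhao, H. 2023. Fair and optimal classification via post-processing. In *ICML*.

Xian, R.; and Zhao, H. 2024. A unified post-processing framework for group fairness in classification. arXiv:2405.04025.

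Zhang, Y.; Adler, Y.; Dalirrooyfard, M.; Datta, T.; Volchenko, V.; Dickerson, J. P.; and Nevmyvaka, Y. Model-based debiasing for groupwise item fairness.

## Appendix

We first analyze the certificate and prove Theorem 1. We then construct one family of populations that yields both lower bounds.

### The certificate

Fix a model and a pair of groups, and condition on the reference draws. We analyze the batches as if unlimited users were available, and account for the chance of running out later. Let $a_i$ and $b_i$ be the probabilities of piece $i$ in the two groups. All batch counts are then independent Poisson variables with means $\ell a_i$ or $\ell b_i$.

There are at most $3m$ pieces, and
$$\rho C/m\le c_i\le2C/m,\qquad\sum_ic_i\le(1+3\rho)C.\tag{3}$$

**Lemma 1.** *For $0<y\le1$, each of the events $O>\mathbb EO+y$ and $O<\mathbb EO-y$ has probability at most $e^{-\ell y^2/8}$.*

*Proof.* The variable $f=\ell O$ is a function of independent Poisson counts with total mean $2\ell$. It changes by at most one when a count changes by one.

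Replace each count by a binomial variable with the same mean, and reveal the Bernoulli trials one at a time. Each increment of the Doob martingale is at most one in absolute value. Its conditional variance is at most the success probability of that trial. Since $e^v\le1+v+v^2$ for $|v|\le1$, we get $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{2\ell t^2}$ for $|t|\le1$.

In the Poisson limit the means converge by uniform integrability, and the bound persists by Fatou's lemma. Apply Markov's inequality with $t=\pm y/4$. ∎

**Lemma 2.** *Suppose that $|\tau W_i|\le1/2$ always, and let $0<y\le1$. Each of the following holds with probability at least $1-e^{-\tau y}-e^{-\ell y^2/8}$.*

*(a) For any $a$ and $b$,*
$$Z\ge\sum_i(|a_i-b_i|-c_i)_+-2y.$$

*(b) If $|a_i-b_i|\le c_i$ for all $i$, then*
$$Z\le\kappa_k\sum_ic_i+\rho C+2y+4\cdot16^k\,\tau\sum_ic_i^2\Big(4+\frac{a_i+b_i}{\ell c_i^2}\Big)^{2k}.$$

*Proof.* Put $z_i=\mathbb EX_{i1}$. Independence of the batches gives $\mathbb EW_i=\kappa_kc_iT_k(z_i)^2$. The $W_i$ are independent of one another.

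(a) Clipping changes $Y_{i1}$ by $(|Y_{i1}|-h)_+$ in absolute value, so
$$|a_i-b_i-c_iz_i|\le\mathbb E(|Y_{i1}|-h)_+/\ell.$$
By (2), $\mathbb EW_i\ge(c_i|z_i|-c_i)_+$. Hence
$$\sum_i\mathbb EW_i+\mathbb EO\ge\sum_i(|a_i-b_i|-c_i)_+.$$
For $|v|\le1/2$ we have $e^{-v-v^2}\le1-v$. Therefore
$$\mathbb E\exp\Big(-\tau\sum_i(W_i+\tau W_i^2)\Big)\le\prod_i(1-\tau\mathbb EW_i)\le\exp\Big(-\tau\sum_i\mathbb EW_i\Big).$$
Markov's inequality and Lemma 1 prove (a).

(b) By symmetry, suppose $a_i\ge b_i$. Then $Y_{i1}$ is distributed as a symmetric variable plus an independent Poisson variable with mean $\ell(a_i-b_i)$. Clipping is odd and 1-Lipschitz, so $|z_i|\le(a_i-b_i)/c_i\le1$. By (2), $\mathbb EW_i\le\kappa_kc_i$.

Clipping does not increase variance, so $\mathbb E(X_{it}-\zeta_t)^2\le4+(a_i+b_i)/(\ell c_i^2)$. Consequently
$$\mathbb EW_i^2\le16^kc_i^2\Big(4+\frac{a_i+b_i}{\ell c_i^2}\Big)^{2k}.$$
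Using $(|v|-h)_+\le v^2/(4h)$ and (3), we also have
$$\mathbb EO\le\frac{2+\ell\sum_ic_i^2}{4h}\le\frac{2+12\lambda}{4h}\le\rho C.$$
Finally, $e^{v+v^2}\le1+v+4v^2$ for $|v|\le1/2$. Markov's inequality then gives
$$\sum_i(W_i+\tau W_i^2)\le\sum_i\mathbb EW_i+4\tau\sum_i\mathbb EW_i^2+y$$
with probability at least $1-e^{-\tau y}$. Combine this with Lemma 1. ∎

**Proof of Theorem 1.** In this proof, $\lesssim$ hides constants depending only on $k$ and $\rho$. Let $\beta>0$ be sufficiently small in terms of these two parameters.

*Parameters.* Pad the catalog to $\lceil m/\beta\rceil$ items, where the new items have zero exposure and zero tolerance. This changes $\Gamma_k(d)$ by a constant factor, and from now on $m$ is the padded size. We have $R\ge\min\{m,n+N\}/4$ for $n\ge2$, and $\Gamma_k(d)\ge d/\varepsilon^2$. For large $K$, the hypothesis therefore gives
$$\frac dm\le\beta,\qquad\frac dm\,\lambda^{-2k}\Big(\frac mR\Big)^{2k-1}\le\beta,\qquad\ell\rho^2C^2\ge64d,\qquad4\sqrt{d/n}\le\varepsilon.\tag{4}$$

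Each group needs $\mathrm{Poisson}(n/4)$ batch users. The probability that some group needs more than $n/2$ is at most $|S|e^{-n/12}\le0.01$.

By (3), $|X_{it}|\le3(1+1/\lambda)/\rho^2$. Thus
$$|\tau W_i|\lesssim(d/m)(1+\lambda^{-2k})\le2\beta,$$
and Lemma 2 applies. Take $y=\rho C$. By (4), each application fails with probability at most $2e^{-8d}$. There are at most $e^{2d}$ choices of a model and a pair. So all applicable conclusions of Lemma 2 hold together, except with probability $4e^{-6d}\le0.01$.

*Every accepted model has small violation.* Splitting an item and its tolerance equally preserves its violation. The additional tolerances $\rho C/m$ sum to at most $3\rho C$. By Lemma 2(a), every accepted model satisfies
$$V(\eta)\le\max_{s,s'}Z_{ss'}(\eta)+5\rho C\le(\kappa_k+10\rho)C\le\varepsilon.$$

*An optimal model is accepted.* Fix a solution $\eta^*$ of (1), and let $u$ be its exposure vector on the reference population. This is a convex combination of the vectors $q_s(\eta^*)$. Feasibility therefore gives $q_s^j(\eta^*)\le u^j+C_j$ for every $s$. For every pair of groups and every piece $i$ of item $j$, it follows that
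$$a_i+b_i\le2u^j/r_j+2/m.$$

The count $R_j$ is binomial with parameters $R$ and $u^j$. For $u^j>0$ and any integer $r\ge1$,
$$\mathbb E(1+R_j)^{-r}\le r!\;\mathbb E\frac1{(R_j+1)\cdots(R_j+r)}\le\frac{r!}{(Ru^j)^r}.$$
The last inequality follows by shifting the index in the binomial sum. Take $r=2k-1$ and use Markov's inequality. With probability at least $0.99$,
$$\sum_j(u^j)^{2k}/r_j^{2k-1}\lesssim R^{1-2k}.$$
On this event, $\sum_i(m(a_i+b_i))^{2k}\lesssim m(m/R)^{2k-1}$ for all pairs at once. Also, $(a_i+b_i)/(\ell c_i^2)\le m(a_i+b_i)/(\rho^2\lambda)$. The last term in Lemma 2(b) is therefore
$$\lesssim C\,\frac dm\Big(1+\lambda^{-2k}(m/R)^{2k-1}\Big)\le2\beta C,$$
and so it is at most $\rho C$ for small $\beta$. Since $\kappa_k\le1/4$,
$$Z_{ss'}(\eta^*)\le\kappa_k(1+3\rho)C+4\rho C\le(\kappa_k+5\rho)C.$$

*Loss.* By Hoeffding's inequality, all empirical losses are within $2\sqrt{d/n}$ of their means, except with probability $2e^{-7d}\le0.01$. Since $\eta^*$ is accepted, $\mathcal L(\widehat\eta)\le\mathrm{OPT}+4\sqrt{d/n}\le\mathrm{OPT}+\varepsilon$.

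The failure probabilities sum to less than $0.1$. ∎

### The hard populations

**Lemma 3.** *Let $0<g<\kappa_{k-1}$. There are $z_*>1$, $\alpha>0$, and symmetric, finitely supported probability measures $\nu_0$ on $[-1,1]$ and $\nu_1$ on $[-1,1]\cup\{\pm z_*\}$ with the following properties. Their moments agree up to order $2k-1$, both give mass at least $\alpha$ to zero, and $\int(|z|-1)_+\,d\nu_1=g$.*

*Proof.* For $k=1$, let $\nu_0$ be the point mass at zero. Let $z_*=2g+1$, and let $\nu_1$ give masses $1/4,1/2,1/4$ to $-z_*,0,z_*$.

For $k\ge2$, let $z_*$ attain the maximum defining $\kappa_{k-1}$. Let $E_0$ consist of the $k$ points of $[-1,1]$ where $|T_{k-1}|=1$. Let $E_1$ consist of $\pm z_*$ and the $k-1$ zeros of $T_{k-1}$. In increasing order, these $2k+1$ points $x_i$ alternate between $E_1$ and $E_0$.

The divided-difference weights $1/\prod_{j\ne i}(x_i-x_j)$ are symmetric, alternate in sign, and annihilate polynomials of degree at most $2k-1$. Normalizing their absolute values on $E_0$ and on $E_1$ gives probability measures $\nu_0$ and $\nu_1$ with matching moments.

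Integrating $T_{k-1}^2$ against both measures gives $\nu_1(\{\pm z_*\})\,T_{k-1}(z_*)^2=1$. Hence $\int(|z|-1)_+\,d\nu_1=\kappa_{k-1}$. Finally, mix both measures with a point mass at zero of weight $\alpha=1-g/\kappa_{k-1}$. ∎

Fix $k$, $\gamma$, $g$, and an integer $L\ge1$. Assume
$$C\le c,\qquad m\ge1/c,\qquad1\le d\le m,\qquad n\le c\,\Gamma_k(d).$$
Below, $o(1)$ denotes convergence to zero as $c\to0$, uniformly in $m,d,n,N,C$ and the learner. We write $o_P(1)$ for such convergence in probability. Implicit constants may depend on the fixed quantities. Set
$$B=\lceil\sqrt c\,d\rceil,\qquad M=\Big\lfloor\frac{m-1}{2B}\Big\rfloor,\qquad J=BM,$$
$$p=\min\Big\{1,\frac{n+N}{\sqrt c\,m}\Big\},\qquad\delta=\frac{(1-c^{1/8})C}{4J},\qquad\bar w=\frac1{2LJp}.$$
For small $c$ we have $m/4\le J\le m/2$, $\ M\le m/(\sqrt c\,d)$, and $Jp\ge1/(4\sqrt c)$. Also $M\to\infty$ as $c\to0$.

**Items.** There are $2J$ items $(b,i,e)\in[B]\times[M]\times\{\pm1\}$, each with tolerance $C/(2J)$. The remaining items have tolerance zero. One of them is called the *default* item and is indexed by $0$.

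**Users.** A *cell* is a triple $\omega=(b,l,i)\in[B]\times[L]\times[M]$. The $M$ cells sharing $(b,l)$ form a *block*, and each block has a type $t\in\{0,1\}$. Given the types, each cell independently draws $z_\omega\sim\nu_t$ and $H_\omega\sim\mathrm{Bernoulli}(p)$.

A cell contains two contexts $x=(\omega,e)$, with $e=\pm1$. The *own item* of $x$ is $(b,i,e)$. Put $z_x=ez_\omega$ and $w_x=\delta z_*+H_\omega\bar w$. The two groups have equal weights and distributions
$$\mathcal D_\pm(x)=\frac{w_x\pm\delta z_x}U,\qquad U=\sum_xw_x.$$

The normalizer $U$ is a nonnegative $O(C)$ term plus $(LJp)^{-1}\sum_\omega H_\omega$. The latter has mean one and variance at most $4\sqrt c$. Thus $\sigma=(1-c^{1/8})/U$ satisfies $\sigma=1+o_P(1)$, and Chebyshev's inequality gives $\sigma\le1$ with probability $1-o(1)$. Moreover,
$$\mathcal D_+(x)-\mathcal D_-(x)=\sigma z_x\cdot\frac C{2J}.\tag{5}$$

**Observations.** For every context, give the learner independent Poisson counts with means $100n(w_x+\delta z_x)$, $\ 100n(w_x-\delta z_x)$, and $100Nw_x$. When $U\ge1/2$, the three totals are at least $n$, $n$ and $N$ with probability at least $0.99$. Listing the users in random order then simulates the original samples. So any learner can be run on these counts, at a cost of at most $0.01$ in probability. Given the types, the counts of different cells are independent.

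**Lemma 4.** *(a) The laws of a block's counts under the two types are $o(1)$ apart in total variation. (b) The laws of a cell's counts under any two possible values of $(H_\omega,z_\omega)$ are $o(1)$ apart in total variation.*

*Proof.* Let $P_{H,z}$ be the law of a cell's six counts. Put $Q=P_{1,0}$ and $w_H=\delta z_*+H\bar w$. Poisson mass functions satisfy
$$\sum_y\frac{\mathrm{Poi}_\mu(y)\,\mathrm{Poi}_{\mu'}(y)}{\mathrm{Poi}_{\mu_0}(y)}=\exp\frac{(\mu-\mu_0)(\mu'-\mu_0)}{\mu_0}.$$
Multiply this identity over the six counts. The terms linear in $z$ or $z'$ cancel, leaving
$$\sum_y\frac{P_{H,z}(y)P_{H,z'}(y)}{Q(y)}=\exp\Big(A_H+\frac{\xi zz'}{z_*^2}\Big),\tag{6}$$
where
$$A_H=\frac{100(4n+2N)(w_H-w_1)^2}{w_1},\qquad\xi=\frac{400n\delta^2z_*^2}{w_1}.$$

We have $A_1=0$. The value $H=0$ occurs only if $p<1$. In that case $n+N=\sqrt c\,pm$, so $(n+N)w_1=O(\sqrt c)$ and $A_0=o(1)$.

Next, $\xi=O(nC^2p/m)$. Since $\min\{m,n+N\}\ge\sqrt c\,pm$, the assumption $n\le c\,\Gamma_k(d)$ gives
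$$\xi^{2k}=O\big(c^{k+1/2}\,dp/m\big).$$
In particular, $\xi=o(1)$.

(a) Let $P_t$ be the law of a cell's counts under type $t$, and put $\nu=\nu_1-\nu_0$. Expanding (6) and using the matching moments, for each possible $H$ we get
$$\sum_y\frac{\big(\int P_{H,z}(y)\,d\nu(z)\big)^2}{Q(y)}=e^{A_H}\sum_{r\ge2k}\frac{\xi^r}{r!}\Big(\int(z/z_*)^r\,d\nu\Big)^2=O(\xi^{2k}).$$
Averaging over $H$ and using convexity gives $\sum_y(P_1(y)-P_0(y))^2/Q(y)=O(\xi^{2k})$. Since $P_0\ge\alpha pQ$,
$$\chi^2(P_1\|P_0)=O(c^{k+1/2}d/m).$$
For a block, the Kullback–Leibler divergence is at most $M\chi^2(P_1\|P_0)=O(c^k)$. Pinsker's inequality proves (a).

(b) If $p<1$, the six means sum to $O(\sqrt c)$, so all counts vanish with probability $1-o(1)$. If $p=1$, then $H=1$, and (6) gives $\chi^2(P_{1,z}\|Q)\le e^\xi-1=o(1)$. ∎

**Proof of Theorem 2.** Choose $\gamma<g'<g<\kappa_{k-1}$ and an integer $L\ge20g/(g-g')$.

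For $v\in[L]^B$, let $\eta_v$ send each context in the blocks $(b,v_b)$ to its own item, and every other context to the default item. These models form $\mathcal F$. For small $c$ and $d\ge1/c$, we have $\log(2|\mathcal F|)=\log2+B\log L\le d$.

Draw $v^*$ uniformly. Give type $0$ to the blocks $(b,v_b^*)$ and type $1$ to all others. When $\sigma\le1$, the model $\eta_{v^*}$ is feasible. Indeed, (5) handles the own items, and the two contexts of each cell cancel on the default item.

Let $\eta_{\widehat v}$ be the output. By Lemma 4(a), the law of the data given $v_b^*=l$ is $o(1)$ away from the law in which all $L$ blocks with first index $b$ have type $1$. The latter law does not depend on $l$. Hence
$$\mathbb P(\widehat v_b=v_b^*)\le1/L+o(1).$$

Let $F_{b,l}$ be the average of $(|z_\omega|-1)_+$ over block $(b,l)$. For a block of type $1$, $\mathbb E|F_{b,l}-g|\le z_*/\sqrt M$. Therefore
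$$\mathbb E(g-F_{b,\widehat v_b})_+\le g\,\mathbb P(\widehat v_b=v_b^*)+Lz_*/\sqrt M\le g/L+o(1).$$
By Markov's inequality, $B^{-1}\sum_bF_{b,\widehat v_b}\ge g'$ with probability at least $0.9$ for small $c$.

For $y\ge0$ we have
$$(\sigma y-1)_+\ge\sigma(y-1)_+-|\sigma-1|.\tag{7}$$
On the event above, (5) and (7) give $V(\eta_{\widehat v})/C\ge\sigma g'-|\sigma-1|=g'-o_P(1)$.

So for small $c$, with probability at least $0.8$, the program is feasible with $\sigma\le1$ and the output has $V>\gamma C$. Subtracting the cost of the simulation and averaging over populations proves the theorem. ∎

### Arbitrary outputs

An arbitrary output may treat every context differently. The next lemma shows that such choices cannot correlate with hidden variables that are barely observed.

**Lemma 5.** *Let $(\Xi_i,O_i)$, $i\in[r]$, be independent pairs of discrete variables, and write $\mathbf O=(O_i)_i$. Suppose that for every possible value $y$, the law of $O_i$ given $\Xi_i=y$ is within total variation $\iota$ of its unconditional law. Let $|f_i(y;\mathbf O)|\le F(y)$, where $\mathbb EF(\Xi_i)\le F_1$ and $\mathbb EF(\Xi_i)^2\le F_2$. Put $\bar f_i(\mathbf O)=\sum_y\mathbb P(\Xi_i=y)f_i(y;\mathbf O)$. Then*
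$$\mathbb E\Big|\frac1r\sum_i\big(f_i(\Xi_i;\mathbf O)-\bar f_i(\mathbf O)\big)\Big|\le\sqrt{F_2/r}+2\iota F_1.$$

*Proof.* Given $\mathbf O$, the $\Xi_i$ are independent with laws $\mathbb P(\cdot\mid O_i)$. So the average of the $f_i$ differs from its conditional mean by at most $\sqrt{F_2/r}$ in expectation. The conditional mean of $f_i$ differs from $\bar f_i$ by at most $\sum_yF(y)\,|\mathbb P(y\mid O_i)-\mathbb P(y)|$. By Bayes' rule, the expectation of this quantity is
$$\sum_yF(y)\mathbb P(y)\sum_o|\mathbb P(o\mid y)-\mathbb P(o)|\le2\iota F_1.\qquad∎$$

**Proof of Theorem 3.** Use the hard populations with $L=1$, and write $t_b$ for the type of block $b$. In case (i), choose $4\gamma<g<\kappa_{k-1}$. In case (ii), choose $\gamma<g<\kappa_{k-1}$ and run the construction with $d=1$, so that $B=1$.

Let $\eta^U$ send each context to its own item. For $v\in\{0,1\}^B$, let $\eta_v$ give each context in block $b$ its own item with probability $z_*^{-v_b}$, and the default item otherwise. These models form $\mathcal F$, which has the required size. By (5), $\eta_t$ is feasible when $\sigma\le1$.

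For a small constant $a\in(0,1/2)$, use the risk
$$\Phi(u,u')=\big(1-\langle u,u'\rangle-(1-a)\,u'^{\,0}\big)_+ .$$

Consider any output $\widehat\eta(x,s)$, and let $\bar\eta(x)$ be its average over the two groups. Let $\theta_x$ be the mass of $\bar\eta(x)$ on the own item. Let $\phi_x$ be its mass on items other than the own and default items. Write $\bar\theta$ and $\bar\phi$ for the unweighted averages over contexts. Whenever we apply Lemma 5, we condition on the random choices made by the learner and the simulation.

*Loss.* The risk at $x$, averaged over the groups, is $\Phi_x=a(1-\theta_x)+(1-a)\phi_x$. Hence
$$\mathcal L(\widehat\eta)=\frac1U\Big(\frac1{2J}\sum_{x=(\omega,e)}\frac{H_\omega}p\Phi_x+O(C)\Big).$$
Condition on the types, and apply Lemmas 4(b) and 5 to the variables $H_\omega$, with $F_1=1$ and $F_2=1/p$. Since $Jp\to\infty$,
$$\mathcal L(\widehat\eta)=a(1-\bar\theta)+(1-a)\bar\phi+o_P(1).\tag{8}$$
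The same formula applies to $\eta_t$.

*Violation.* The disparity of item $j$ equals
$$\frac{\sigma C}{2J}\Big(o_j+\sum_xz_x\bar\eta(x)^j\Big),\qquad o_j=\frac1{2\delta}\sum_xw_x\big(\widehat\eta(x,+)^j-\widehat\eta(x,-)^j\big).$$
Write $j(x)$ for the own item of $x$. For each such item, separate its own context from the others. The other contexts contribute at most $z_*\sum_x\phi_x$ in total inside the parentheses. With (7), this gives
$$\frac{V(\widehat\eta)}C\ge\sigma\Big(\frac1{2J}\sum_x\big(|\theta_xz_x+o_{j(x)}|-1\big)_+-z_*\bar\phi\Big)-|\sigma-1|.$$

Condition on the types and on all $H_\omega$. The quantities $\theta_x$ and $o_j$ are then functions of the counts. Each summand, minus its value at $z_x=0$, is at most $z_*$ in absolute value. By Lemmas 4(b) and 5, applied cell by cell to these differences, we may average each $z_\omega$ over its prior at a total cost of $o_P(1)$.

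The function $(|\cdot|-1)_+$ is even and convex, and $\nu_1$ is symmetric. So for a cell of type $1$, the prior average is smallest when the offset is zero. It is therefore at least
$$G(\theta_x):=\int(\theta_x|z|-1)_+\,d\nu_1(z)=g\,\frac{(\theta_xz_*-1)_+}{z_*-1}.$$
Let $G_b$ be the average of $G(\theta_x)$ over the contexts in block $b$. We obtain
$$\frac{V(\widehat\eta)}C\ge\frac1B\sum_bt_bG_b-z_*\bar\phi-o_P(1).\tag{9}$$

*Case (i).* Choose $a$ so that $g/4-2az_*>\gamma$. Draw the types independently and uniformly. Here $B\to\infty$, so (8) gives
$$\mathcal L(\eta_t)=a(1-\theta^*)+o_P(1),\qquad\theta^*=(1+1/z_*)/2.$$
Since $\varepsilon=o(1)$, an output that meets the loss requirement has $\bar\theta\ge\theta^*-o_P(1)$ and $\bar\phi\le2a+o_P(1)$.

Apply Lemmas 4(a) and 5 to the types, and then use the convexity of $G$:
$$\frac1B\sum_bt_bG_b=\frac1{2B}\sum_bG_b+o_P(1)\ge\frac{G(\bar\theta)}2-o_P(1).$$
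Since $G(\theta^*)=g/2$, inequality (9) gives $V(\widehat\eta)/C\ge g/4-2az_*-o_P(1)$ for such an output. The probability of meeting both requirements is therefore $o(1)$. A learner that succeeded on all feasible populations would meet them with probability at least $0.89-o(1)$, a contradiction.

*Case (ii).* Choose $a$ so that $G(1-a)-az_*>\gamma$. Suppose the single block has type $0$. Then $\eta^U$ is feasible and $\mathrm{OPT}=0$ with probability $1-o(1)$. By (8), a successful learner has
$$\bar\theta\ge1-a\quad\text{and}\quad\bar\phi\le a$$
with probability at least $0.89-o(1)$.

This event depends only on the counts and the auxiliary random choices. By Lemma 4(a), it also has probability at least $0.89-o(1)$ when the block has type $1$. On this event, (9) and the convexity of $G$ give
$$V(\widehat\eta)/C\ge G(1-a)-az_*-o_P(1).$$
So under type $1$, the program is feasible and $V(\widehat\eta)>\varepsilon$ with probability at least $0.89-o(1)$. This contradicts success for small $c$. ∎
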